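# How far can iterated conditioning go? Exact depth bounds for conditionals as random quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castronovo and Sanfilippo compared eight notions of iterated conditioning, and found that only the one of Gilio and Sanfilippo keeps all the basic properties when events are replaced by conditional events. We determine how many times this replacement can be repeated, by any operations whatever. We work with finitely many constituents, at least four, and with positive probabilities. Conditionals are identified with their random quantities, conjunction obeys the Boolean laws, and conditioning obeys the basic properties, including the compound prevision theorem.

The answer depends on two principles: the structure $Y|X=X\wedge Y+\mathbb P(Y|X)\overline X$ and the Modus Ponens identity $X\wedge(Y|X)=X\wedge Y$. If both are required, conditional events can be conjoined but iterated conditionals cannot. If exactly one is required, conjunction reaches depth two and cannot reach depth three. If neither is required, the Gilio–Sanfilippo operations extend to every depth. The impossibility results do not use the Import-Export principle.

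## 1. Introduction

A conditional event $A|H$ can be represented by the payoff of a bet: $1$ if $AH$ is true, $0$ if $\overline AH$ is true, and $P(A|H)$ otherwise. Compounds of conditionals were treated in this spirit by McGee [16], by Stalnaker and Jeffrey [19] and by Kaufmann [14]. Gilio and Sanfilippo [9] developed the idea under coherence. Their conjunction $\wedge_{gs}$ and their iterated conditioning $|_{gs}$ produce random quantities on the constituents of the original events. Two compounds count as the same object when these random quantities agree.

Castronovo and Sanfilippo [4] took four laws of ordinary conditioning, replaced the events in them by conditional events, and tested eight iterated conditionals against the resulting properties P1–P4 and against Bayes' Rule. Only $|_{gs}$ passed every test. It also escapes the triviality results of Lewis [15], because it does not satisfy Import-Export. They close by proposing to apply its defining structure to more complex antecedents and consequents.

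At the first level of nesting the theory is complete. Flaminio, Gilio, Godo and Sanfilippo [5, Theorem 4.5] showed that the compounds of conditional events, identified by their random quantities, form a Boolean algebra. It is the algebra of conditionals of [7]; see also [6]. Iterated conditionals over this algebra have been used to study inference [3, 8, 10], but in these works they are end products, not arguments of a further conjunction. Deeper nesting is available in models which enlarge the space of possibilities, such as those of van Fraassen [20] or the iterated algebras of [2]. These models do not require a sentence to be determined by its values on the original constituents.

We ask how deep a theory can go while it keeps that requirement, and we allow all operations instead of a selected list. Theorem 1 gives the exact answer. In particular, the iterated conditionals of [4] are already at the limit. For logically independent $A$ and $B$, consider

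$$(B|A)\,|_{gs}\,\big(B|(A\vee B)\big)\qquad\text{and}\qquad(A|B)\,|_{gs}\,\big(A|(A\vee B)\big).$$

Any Boolean extension of $\wedge_{gs}$ to these two random quantities violates the Modus Ponens identity. It also violates the rule that a bet is called off when all its conditional events are void.

The closest earlier impossibility results are of two kinds. Hájek [12] and Hall [13] showed that, apart from trivial cases, probabilities of conditionals cannot equal conditional probabilities on a finite space or, given Modus Ponens, on a space with an atom. They treat two-valued conditionals, and real values avoid their arguments. Stalnaker [18] obtained triviality without Import-Export, but from the strong conditional logic C2. Our Theorem 4 allows arbitrary real values depending on the probability, and uses no conditional logic beyond the Modus Ponens identity.

Section 2 sets up the framework and states the main theorem. Sections 3 and 4 prove the impossibility results at depths two and three. Section 5 constructs theories that attain the bounds, and Section 6 summarizes. Two algebraic lemmas are proved in Appendix A.

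## 2. Preliminary notions and basic properties

### 2.1. Conditional events and random quantities

Let $\Omega$ be a finite set of $n\ge3$ constituents. Events are subsets of $\Omega$, and we write $w$ also for $\{w\}$. Let $\Delta$ be the set of probabilities $P$ which are positive on every constituent. Unless a particular $P$ is specified, equations and inequalities are meant for all $P\in\Delta$.

A random quantity is *called off* on an event if it equals its own prevision there. The indicator of a conditional event is

$$AH+P(A|H)\,\overline H. \tag{1}$$

The conjunction $(A|H)\wedge_{gs}(B|K)$ is the product of the two indicators on $H\vee K$, and is called off on $\overline H\,\overline K$.

### 2.2. Numerical algebras

**Definition 1.** An *evaluated algebra* is a Boolean algebra $\mathcal A$ of *sentences*, having the events as a subalgebra, together with a finitely additive extension $\mathbb P$ to $\mathcal A$ of each $P\in\Delta$. The *random quantity* of a sentence $X$ is

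$$[X](w)=\mathbb P(X\wedge w)/P(w),\qquad w\in\Omega.$$

The algebra is *numerical* if $X=Y$ whenever $[X]=[Y]$ for all $P\in\Delta$.

The prevision of $[X]$ is $\mathbb P(X)$. Moreover $[X\wedge Y](w)=[X](w)\,[Y](w)$ whenever one of the two factors is $0$ or $1$. We write $\le$ for the Boolean order.

The next lemma shows that numerical algebras are what one obtains by working directly with random quantities.

**Lemma 1.** *Let $\mathcal A$ be a set of maps $\Delta\times\Omega\to[0,1]$ which contains the indicators of events and is closed under $X\mapsto\overline X=1-X$. Let $\wedge$ be a commutative, associative and idempotent operation on $\mathcal A$ such that*

$$X=X\wedge Y+X\wedge\overline Y. \tag{2}$$

*Then $\mathcal A$ is a numerical algebra, with $[X]=X$.*

*Proof.* By (2), $X\wedge\overline X=0$, and $X\wedge\overline Y=0$ if and only if $X\wedge Y=X$. With commutativity and associativity, these are Byrne's axioms for a Boolean algebra [1]. Equation (2) makes the prevision additive. It also gives $X\wedge Y\le\min\{X,Y\}$, and therefore $X\wedge E=XE$ for every event $E$. So the events form a subalgebra and $[X]=X$. ∎

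Equation (2) is the decomposition from which Bayes' Rule is derived in [4].

**Remark 1.** An operation on a numerical algebra may consult the values of its arguments on all constituents and under all positive probabilities. Coincidences at a particular $P$ are harmless. Operations which act on random quantities under one assessment at a time are a special case, whatever they do with zero probabilities.

### 2.3. Theories of iterated conditioning

**Definition 2.** Let $1\le d\le\infty$. A *theory of depth $d$* is an evaluated algebra which is the union of subalgebras $\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots$, indexed by the integers $0\le k\le d$, where $\mathcal A_0$ consists of the events. Whenever $k<d$, $X,Y\in\mathcal A_k$ and $\mathbb P(X)>0$, a sentence $Y|X\in\mathcal A_{k+1}$ is given, not depending on $k$. We require:

- **P0.** For events, $[A|H]$ is given by (1), and $(A|H)\wedge(B|H)=AB|H$.
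- **P1.** $Y|X=(X\wedge Y)|X$.
- **P2.** $[X\wedge Y]\le[Y|X]$.
- **P3.** $\mathbb P(X\wedge Y)=\mathbb P(Y|X)\,\mathbb P(X)$.

Properties P1–P3 are those of [4]. Since $\mathbb P$ is a probability, P3 yields the Fréchet–Hoeffding inequalities of their property P4 and both of their versions of Bayes' Rule.

We consider two further principles.

- **(Str)** $\ [Y|X]=[X\wedge Y]+\mathbb P(Y|X)\,(1-[X])$.
- **(MP)** $\ X\wedge(Y|X)=X\wedge Y$.

The first is the structure which defines $|_{gs}$ and the four new iterated conditionals of [4]. The second expresses Modus Ponens and two-premise centering as a single logical identity.

The depth counts the levels at which sentences can be conjoined. Over a theory of depth $d$, P3 and (Str) always define one more layer of random quantities, as long as these are not combined further.

### 2.4. Compound conditionals and the main theorem

We recall the algebra of [5–7] in a convenient form. Choose positive weights $x_v$, write $x(G)=\sum_{v\in G}x_v$, and let $P(v)=x_v/x(\Omega)$. For an ordering $\tau=(\tau_1,\dots,\tau_r)$ of a set of constituents, put

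$$m(\tau)=\prod_{i<r}\frac{x_{\tau_i}}{x_{\tau_i}+\dots+x_{\tau_r}}.$$

Let $\mathcal C$ be the algebra of all sets of orderings of $\Omega$, with $\mathbb P(\sigma)=m(\sigma)$. An event $E$ is the set of orderings that begin in $E$. The conditional $A|H$ is the set of orderings in which the first member of $H$ lies in $A$. For a real function $\psi$ on the orderings, $\mathbb P(\psi)$ denotes its expectation. We use two facts.

**(F1)** The order induced on a subset $G$ has law $m$. This remains true given that the first constituent is some $w\notin G$. Indeed, $m$ is the law of the order of first appearance in independent draws from $P$.

**(F2)** If $x_{\sigma_i}=\varepsilon^i$ and $\varepsilon\to0$, then $\mathbb P(\sigma)\to1$, so $\mathbb P(\psi)\to\psi(\sigma)$. We call this the *limit at $\sigma$*. In particular, $\mathbb P(\psi)=0$ for all $P$ implies $\psi=0$.

By (F1), P0 holds and conditional events are conjoined by $\wedge_{gs}$. By (F2), $\mathcal C$ is numerical. It is a theory of depth one satisfying (Str) and (MP), and $|_{gs}$ is the extra layer over it.

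**Theorem 1.** *Let $n\ge4$. The greatest depth of a numerical theory is*

1. *one, if both (Str) and (MP) are required;*
2. *two, if only (MP) is required;*
3. *two, if only (Str) is required;*
4. *infinite, if neither is required.*

*In each case the greatest depth is attained with $\mathcal A_1=\mathcal C$. Parts 2–4 also hold for $n=3$.*

The upper bounds are Theorems 3, 4 and 5. They are attained by $\mathcal C$ and by the theories of Theorems 6 and 7.

## 3. Conjunctions of iterated conditionals

Let $A,B$ be logically independent events, which exist when $n\ge4$. Put $K=A\vee B$ and

$$a=P(A\overline B|K),\quad b=P(\overline AB|K),\quad c=P(AB|K),\quad \mu=\frac{c}{(a+c)(b+c)}.$$

We use the conditional events of Table 1.

| | $AB$ | $A\overline B$ | $\overline AB$ | $\overline K$ |
|---|---|---|---|---|
| $X_1=B\mid K$ | $1$ | $0$ | $1$ | $b+c$ |
| $X_2=A\mid K$ | $1$ | $1$ | $0$ | $a+c$ |
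| $Y_1=B\mid A$ | $1$ | $0$ | $\frac c{a+c}$ | $\frac c{a+c}$ |
| $Y_2=A\mid B$ | $1$ | $\frac c{b+c}$ | $0$ | $\frac c{b+c}$ |

*Table 1. Values of four conditional events. The last column also gives their previsions.*

### 3.1. Extensions of the conjunction $\wedge_{gs}$

In the next statement $U_i$ stands for $Y_i|X_i$.

**Theorem 2.** *Let $\mathcal A$ be a numerical algebra which contains the conditional events and conjoins any two of them by $\wedge_{gs}$. Let $U_1,U_2\in\mathcal A$ be called off on $\overline K$ and satisfy $\mathbb P(X_i\wedge Y_i)=\mathbb P(U_i)\mathbb P(X_i)$. Then:*

*(a) The identity $X_i\wedge U_i=X_i\wedge Y_i$ fails for $i=1$ or for $i=2$.*

*(b) If $[U_i]=[Y_i]$ wherever $[X_i]=1$, for $i=1,2$, then $U_1\wedge U_2$ is not called off on $\overline K$.*

*The iterated conditionals $U_i=Y_i|_{gs}X_i$ satisfy all the hypotheses on $U_i$.*

*Proof.* Table 1 and the definition of $\wedge_{gs}$ give

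$$X_i\wedge Y_i=Y_i,\qquad X_1\wedge X_2=Y_1\wedge Y_2=AB|K.$$

Hence $X_1\vee X_2=\Omega$. Also $Y_1\vee Y_2$ is called off on $\overline K$, where its value is

$$\nu=\frac c{a+c}+\frac c{b+c}-c=\mu(1-ab)<\mu. \tag{3}$$

Here we used $a+b+c=1$ and $(a+c)(b+c)=ab+c$.

Now $\mathbb P(U_i)=\mathbb P(Y_i)/\mathbb P(X_i)=\mu$ for both values of $i$. So $U_1\wedge\overline K$ and $U_2\wedge\overline K$ both have the random quantity $\mu\overline K$. They are therefore the same sentence, say $U$.

(a) If both identities hold, then

$$U=(U\wedge X_1)\vee(U\wedge X_2)=(Y_1\vee Y_2)\wedge\overline K.$$

This gives $\mu=\nu$, contrary to (3).

(b) The value of $U_1\wedge U_2$ on $\overline K$ is $\mu$. On $K$, the hypothesis and Table 1 give

$$[U_1\wedge U_2]\le\min\{[U_1],[U_2]\}\le[Y_1\vee Y_2].$$

Thus $\mathbb P(U_1\wedge U_2)\le P(K)\nu+P(\overline K)\mu<\mu$.

Finally, $Y_i|_{gs}X_i=[Y_i]+\mu(1-[X_i])$ has prevision $\mu$. It equals $\mu$ on $\overline K$, and it equals $[Y_i]$ where $[X_i]=1$. ∎

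**Example 1.** Toss two fair coins, and let $A$ and $B$ say that the first and the second show heads. If both show tails, each iterated conditional pays $3/4$. If the two payoffs are the same object there, the Modus Ponens identity makes it pay $2/3$.

### 3.2. Arbitrary conjunctions

Replacing $\wedge_{gs}$ by another conjunction does not help.

**Theorem 3.** *For $n\ge4$, no numerical theory of depth two satisfies both (Str) and (MP).*

*Proof.* Let $Z_1=Y_1\wedge\overline AB$ and $Z_2=Y_2\wedge A\overline B$. Since $[X_i]=1$ wherever $[Z_i]\ne0$, we have $X_i\wedge Z_i=Z_i$. By P3,

$$\mathbb P(Z_1|X_1)=P(K)\,b\mu,\qquad\mathbb P(Z_2|X_2)=P(K)\,a\mu.$$

By (Str), both iterated conditionals have the value $P(K)\,ab\mu>0$ on $\overline K$. Hence $V=(Z_i|X_i)\wedge\overline K$ does not depend on $i$, and $V\ne\emptyset$.

By (MP), $V\wedge X_i=Z_i\wedge\overline K=\emptyset$ for $i=1,2$. By P0,

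$$[X_1\vee X_2]=[B|K]+[A|K]-[AB|K]=1.$$

So $X_1\vee X_2=\Omega$ and $V=\emptyset$, a contradiction. ∎

## 4. Conditionals of depth three

We now show that each principle fails by itself at the next level. The theories in this section are not assumed to be numerical.

### 4.1. The Modus Ponens identity

**Theorem 4.** *Let $n\ge3$, and let a theory of depth at least $3k$ satisfy (MP). Then $\mathcal A_{3k}$ contains $2^k$ pairwise incompatible sentences with the same nonzero random quantity. In particular, no theory of depth three satisfying (MP) is numerical.*

*Proof.* Fix distinct constituents $w$ and $v$. For $X\le w$ and $Y\le\overline X$, put

$$Y\triangleright X=X\wedge(Y|\overline X),\qquad o(X)=\frac{\mathbb P(X)}{1-\mathbb P(X)}.$$

By (MP), the part of $Y|\overline X$ outside $X$ is $Y$. So P3 gives

$$\mathbb P(Y\triangleright X)=\mathbb P(Y|\overline X)-\mathbb P(Y)=\mathbb P(Y)\,o(X). \tag{4}$$

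Let $X\le w$ belong to $\mathcal A_{3j}$, where $j<k$ and $\mathbb P(X)>0$. Split it into $X'=v\triangleright X$ and $X''=X\wedge\overline{X'}$. Since $n\ge3$, we have $P(v)<1-\mathbb P(X)$. By (4), both parts have positive prevision. Now move $v$ through the two parts in the two possible orders:

$$X^+=(v\triangleright X')\triangleright X'',\qquad X^-=(v\triangleright X'')\triangleright X'.$$

These sentences lie in $\mathcal A_{3j+3}$. They are incompatible, because $X^+\le X''$ and $X^-\le X'$. By (4), both have the positive prevision $P(v)\,o(X')\,o(X'')$, which depends on $X$ only through $\mathbb P(X)$.

Start from $X=w$ and apply this splitting $k$ times. We obtain $2^k$ pairwise incompatible sentences below $w$ with the same positive prevision. A sentence below $w$ has value $0$ off $w$, so its random quantity is determined by its prevision. ∎

**Remark 2.** For $k\ge1$, the disjunctions of exactly half of these sentences are $\binom{2^k}{2^{k-1}}$ distinct sentences with one random quantity. So under (MP), attaching labels from a fixed finite set to the numerical values cannot identify the sentences of all depths.

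### 4.2. The structure of the iterated conditional

The next proof uses von Neumann's method for obtaining a fair coin from a biased one [21]. Events of constant probability are also known in product-space algebras of conditionals [11], where they cause no conflict. The fact that $(B|K)|_{gs}\overline K$ is constant is noted in [17].

**Theorem 5.** *For $n\ge3$, no theory of depth three satisfying (Str) is numerical.*

*Proof.* Choose events $B,K$ with $BK$, $\overline BK$ and $\overline K$ nonempty, and put $y=P(B|K)$. By P3 and (Str), $D=(B|K)|\overline K$ has the constant value $y$. Let

$$G=(D\wedge\overline BK)\vee(\overline D\wedge BK)\in\mathcal A_2.$$

Both disjuncts have prevision $y(1-y)P(K)$. Hence $F=B|G\in\mathcal A_3$ has prevision $1/2$ for every $P$. Since $[G]=0$ on $\overline K$, (Str) gives $[F]=1/2$ there. The incompatible sentences $F\wedge\overline K$ and $\overline F\wedge\overline K$ thus have the same nonzero random quantity. ∎

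## 5. Theories attaining the bounds

### 5.1. An extension lemma

Call an evaluated algebra *regular* if it is finite and $\mathbb P(X)>0$ for all $X\ne\emptyset$ and all $P$. We write $\mathbf 1_X$ for the indicator of $X$ on the atoms.

Let $\mathcal A$ be regular, let $u_1,\dots,u_r$ be nonempty sentences, and let $\mu_1,\dots,\mu_r:\Delta\to(0,1)$. We freely adjoin sentences $e_j\le u_j$. The new algebra $\mathcal A'$ has atoms $(\alpha,I)$, where $\alpha$ is an atom of $\mathcal A$ and $I\subseteq J(\alpha)=\{j:\alpha\le u_j\}$. The sentence $e_j$ consists of the atoms with $j\in I$.

Let $\Phi$ be the finite set of nonzero functions from these atoms to $\{-1,0,1\}$ which vanish outside a single constituent. A *collision* is a member of $\Phi$ of the form $\phi=\phi_0+\sum_jc_j\mathbf 1_{e_j}$, where $\phi_0$ depends only on $\alpha$ and the $c_j$ are constants, such that

$$\mathbb P(\phi_0)+\sum_jc_j\mu_j\mathbb P(u_j)=0\quad\text{for all }P. \tag{5}$$

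Let a collision vanish outside $w$. Comparing its values on atoms with the same $\alpha$ gives two properties.

- **(C1)** The $c_j$ are integers, $\phi_0$ vanishes outside $w$, and $c_j\ne0$ implies $u_j\le w$.
- **(C2)** We have $\sum_{j\in J(\alpha)}|c_j|\le2$. If equality holds, then $\phi_0(\alpha)=-\frac12\sum_{j\in J(\alpha)}c_j$.

**Lemma 2.** *If there is no collision, the evaluation extends to $\mathcal A'$ so that $\mathcal A'$ is regular and numerical and $\mathbb P(e_j)=\mu_j\mathbb P(u_j)$ for all $j$.*

*Proof.* Fix $P$. The real weightings of the new atoms which give the prescribed totals to all $\alpha$ and all $e_j$ form an affine space $L_P$. Its positive points form an open subset of it. This subset is nonempty, since each $\alpha$ can be split by independent coins with biases $\mu_j$.

If $\phi\in\Phi$ is not a linear combination of the $\mathbf 1_\alpha$ and the $\mathbf 1_{e_j}$, its expectation is nonconstant on $L_P$. It therefore vanishes only on a proper affine subspace. For each $P$, choose any positive point outside these finitely many subspaces.

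Suppose that $X\ne Y$ and $[X]=[Y]$. For some $w$, the function $\mathbf 1_{X\wedge w}-\mathbf 1_{Y\wedge w}$ belongs to $\Phi$, and it has expectation zero for all $P$. By our choice it is such a linear combination, so it is a collision. ∎

**Remark 3.** Let $\mathcal A$ be regular and numerical. Take $r=1$, $u_1=w$ and $\mu_1=f$. Suppose that $f$ is neither the constant $1/2$ nor of the form $[X](w)$ with $X\in\mathcal A$. Then there is no collision. Indeed, $c_1=0$ contradicts that $\mathcal A$ is numerical, $|c_1|=1$ gives $f=[X](w)$ for some $X$, and $|c_1|=2$ gives $f=1/2$.

### 5.2. Depth two with the Modus Ponens identity

Equation (4) forces certain values in every theory with (MP). We must show that they never collide at depth two. The following lemma, proved in Appendix A.1, is the main step.

**Lemma 3.** *Fix a constituent $w$. For each nonempty $u\le w$ in $\mathcal C$, let $\psi_u$ be a real function on the orderings which vanishes on $u$, and put $R_u=\mathbb P(\psi_u)/\mathbb P(\overline u)$. Suppose that*

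$$\mathbb P(\phi_0)+\sum_uR_u\,\mathbb P(u)=0 \tag{6}$$

*for some function $\phi_0$ vanishing outside $w$. Then no $R_u$ depends on the weight $x_w$.*

**Theorem 6.** *For every $n\ge3$ there is a numerical theory of depth two which satisfies (MP) and has $\mathcal A_1=\mathcal C$.*

*Proof.* Consider the pairs $(Z,X)$ in $\mathcal C$ with $Z\le X\ne\emptyset$, and put $\mu=\mathbb P(Z)/\mathbb P(X)$. For each pair we shall provide a sentence $e(Z,X)\le\overline X$ with prevision $\mu\,\mathbb P(\overline X)$. Then

$$Y|X=(X\wedge Y)\vee e(X\wedge Y,X)$$

satisfies P1–P3 and (MP).

Call a pair *settled* if such a sentence already exists in $\mathcal C$. It is then unique by (F2), and we use it. Pairs of events are settled, and for them the formula returns the usual conditional event. Pairs with $Z=\emptyset$, $Z=X$ or $X=\Omega$ are settled too.

The unsettled pairs come in complementary couples $(Z,X)$ and $(X\wedge\overline Z,X)$. Choose one pair $(Z_j,X_j)$ from each couple, and let $\mu_j$ be its ratio. Adjoin $e_j\le u_j=\overline X_j$ for it, and use $u_j\wedge\overline e_j$ for its complement. By Lemma 2, it remains to exclude collisions.

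Suppose a collision vanishes outside $w$, and put $\psi_u=\sum_{j:\,u_j=u}c_j\mathbf 1_{Z_j}$. By (C1), equation (5) becomes (6). So no $R_u$ depends on $x_w$.

Let $\chi_u(\sigma)$ be the value of $\psi_u$ at the ordering obtained from $\sigma$ by moving $w$ to the end. Letting $x_w\to0$ and using (F1), we get $R_u=\mathbb P(\chi_u)$. Therefore

$$\mathbb P(\chi_u)\,\mathbb P(u)=R_u-R_u\mathbb P(\overline u)=\mathbb P(\chi_u-\psi_u).$$

Taking the limit at each $\sigma$ shows that $\chi_u\mathbf 1_u=\chi_u-\psi_u$. Hence, by (6) and (F2),

$$R_u\mathbb P(u)=\mathbb P(\chi_u\mathbf 1_u),\qquad\phi_0+\sum_u\chi_u\mathbf 1_u=0. \tag{7}$$

If all $c_j$ vanish, then $\phi=0$, which is excluded. Otherwise fix $u$ such that $u_j=u$ and $c_j\ne0$ for some $j$. By (C2), there are at most two such indices.

*One index $j$.* Then $R_u=c_j\mu_j$, and $\chi_u\mathbf 1_u/c_j$ is the indicator of a sentence of $\mathcal C$ below $u$. By (7), this sentence settles $(Z_j,X_j)$, a contradiction.

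*Two indices $i,j$.* By (C2), $|c_i|=|c_j|=1$, and no other $u_l$ with $c_l\ne0$ meets $u$. Also $\phi_0=-\kappa$ on $u$, where $\kappa=(c_i+c_j)/2$. By (7), $\chi_u=\kappa$ on $u$, and so $R_u=\kappa$. Then (F2) gives

$$c_i\mathbf 1_{Z_i}+c_j\mathbf 1_{Z_j}=\kappa\,\mathbf 1_{\overline u}.$$

The two pairs are therefore equal or complementary, contrary to their choice. ∎

### 5.3. Extending $|_{gs}$ to every depth

By Remark 3, a new value can be added as long as it is not $1/2$. We avoid that value by an arithmetic invariant.

Fix positive weights which are algebraically independent over $\mathbb Q$. Let $P_0$ be their probability, and put $p_w=P_0(w)$. A countable subring $R\subseteq\mathbb R$ is *$w$-admissible* if it contains $p_w$ and its ideal $(2,p_w)$ is proper. Such a ring does not contain $1/2$.

Admissibility is preserved when we adjoin a number transcendental over $R$. It is also preserved when we adjoin the inverse of a nonzero element $1-p_wr$ with $r\in R$. In both cases the quotient map to $R/(2,p_w)$ extends to the larger ring.

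**Lemma 4.** *For each $w$ there is a $w$-admissible ring containing the values at $P_0$ of $[X](w)$ and of $\mathbb P(Z)/\mathbb P(X)$, for all $Z\le X\ne\emptyset$ in $\mathcal C$.*

*Proof.* See Appendix A.2. ∎

**Theorem 7.** *For every $n\ge3$ there is a numerical theory of infinite depth, with $\mathcal A_1=\mathcal C$, in which (Str) holds for all $X,Y\in\mathcal C$. In particular, its part of depth two satisfies (Str), and the theory extends $\wedge_{gs}$ and $|_{gs}$.*

*Proof.* We enlarge $\mathcal C$ step by step. At each step we have a regular numerical algebra and, for each $w$, a $w$-admissible ring $\mathcal R_w$ containing all its values $[X](w)$ at $P_0$. Lemma 4 starts the process.

*Adding a random quantity.* Let $F:\Delta\times\Omega\to[0,1]$ satisfy two conditions for every $w$:

- $F(P_0,w)\in\mathcal R_w$;
- $F(\cdot,w)$ is identically $0$, identically $1$, or always in $(0,1)$.

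We claim that $F$ can be made the random quantity of a sentence.

Treat the constituents in turn. Suppose that $f=F(\cdot,w)$ is not yet a value at $w$. It differs from $1/2$ at $P_0$, so Remark 3 and Lemma 2 let us adjoin $e\le w$ with $[e](w)=f$.

If $\alpha_1,\dots,\alpha_s$ are the old atoms below $w$, then $L_{P_0}$ has coordinates $y_i=[\alpha_i\wedge e](w)$, subject only to $\sum_iy_i=f(P_0)$. The ring $\mathcal R_w$ is countable. So the point in Lemma 2 can be chosen with $y_1,\dots,y_{s-1}$ algebraically independent over $\mathcal R_w$, and we adjoin these numbers to it. No new values arise at the other constituents. The disjunction over $w$ of the sentences below $w$ with value $F(\cdot,w)$ proves the claim.

*The second level.* For $Z\le X\ne\emptyset$ in $\mathcal C$, put $\mu=\mathbb P(Z)/\mathbb P(X)$ and $F=[Z]+\mu(1-[X])$. This satisfies the two conditions, by Lemma 4 and the regularity of $\mathcal C$. Add it and call the sentence $Z|X$. After all pairs have been treated we have $\mathcal A_2$.

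*Higher levels.* Let $k\ge2$, and take a pair $Z\le X\ne\emptyset$ in $\mathcal A_k$ which has not yet been treated. If $Z=\emptyset$, $Z=X$ or $X=\Omega$, let $Z|X$ be $\emptyset$, $\Omega$ or $Z$, respectively.

Otherwise $\mathbb P(Z)<\mu<1$. Let $W$ be the nonempty set of constituents compatible with $\overline Z$. For each $P$ we choose $F$ with prevision $\mu$ such that $[Z]<F<1$ on $W$ and $F=1$ off $W$. One such choice is $[Z]+t(1-[Z])$, for a suitable $t\in(0,1)$.

If $|W|\ge2$, the possible choices at $P_0$ form an open subset of a hyperplane in $\mathbb R^W$, on which every coordinate is nonconstant. Choose $F(P_0,w)$ transcendental over $\mathcal R_w$ for every $w\in W$, and adjoin it to $\mathcal R_w$.

If $W=\{w\}$, then $\overline X\le\overline Z\le w$, and the choice is forced. At $P_0$,

$$1-F(w)=\frac{1-\mu}{p_w}=\frac{[X\wedge\overline Z](w)}{1-p_w[\overline X](w)}.$$

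We adjoin the inverse of the last denominator to $\mathcal R_w$.

In both cases the rings stay admissible. So $F$ can be added, and we call the sentence $Z|X$. Finitely many such steps produce $\mathcal A_{k+1}$.

Finally put $Y|X=(X\wedge Y)|X$. Properties P0–P3 hold by construction, and an increasing union of numerical algebras is numerical. ∎

This completes the proof of Theorem 1.

## 6. Conclusions

Table 2 collects the results.

| Principles required besides P0–P3 | Greatest depth | Upper bound | Attained by |
|---|---|---|---|
| (Str) and (MP) | $1$ | Theorem 3 | $\mathcal C$, from [5] |
| (MP) | $2$ | Theorem 4 | Theorem 6 |
| (Str) | $2$ | Theorem 5 | Theorem 7 |
| neither | $\infty$ | | Theorem 7 |

*Table 2. Greatest depth of a numerical theory on $n\ge4$ constituents.*

The results of [4] thus stop at a real boundary. Under the Boolean laws, the iterated conditionals studied there cannot be conjoined as random quantities without losing the Modus Ponens identity. A theory of unlimited depth which keeps either (Str) or (MP) must distinguish sentences that have the same payoffs under every positive probability.

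The theories of Section 5 show that the bounds are exact. They depend on generic choices, and we do not propose them as a semantics for natural language. We have not studied their extension to assessments with zero probabilities. We have also not decided whether (Str) and (MP) can hold together at depth two when $n=3$.

## Appendix A

### A.1. Proof of Lemma 3

Put $\Omega'=\Omega\setminus\{w\}$, $\lambda=x_w$ and $\Sigma=x(\Omega')$. A *subset sum* is a form $x(G)$ with $\emptyset\ne G\subseteq\Omega'$. The letter $S$ ranges over the nonempty proper subsets of $\Omega'$, and $C=\Omega'\setminus S$. We write $x_S$ for the family of weights in $S$.

The function $m_u=[u](w)$ does not involve $\lambda$, and its denominator is a product of subset sums. Distinct $u$ have distinct $m_u$. We have $m_w=1$, and $0<m_u<1$ for $u\ne w$.

**Step 1: partial fractions.** We claim that

$$N_u:=(\lambda+\Sigma)\,\mathbb P(\psi_u)=\alpha_u\lambda+\gamma_u+\sum_S\frac{\beta_{u,S}}{\lambda+x(S)},$$

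where the coefficients do not involve $\lambda$, their denominators are products of subset sums, and $\beta_{u,S}$ is homogeneous of degree one in $x_S$.

An ordering $w\tau$ contributes a multiple of $\lambda\,m(\tau)$. Any other ordering $\sigma$ contributes a term which is bounded as $\lambda\to\infty$ and has only simple poles. A pole at $\lambda=-x(S)$ requires $\sigma=\tau\tau'$, where $\tau$ orders $C$ and $\tau'$ orders $S\cup\{w\}$. The residue of $(\lambda+\Sigma)m(\sigma)$ is then

$$x(C)\,m(\tau)\cdot\big((\lambda+x(S))\,m(\tau')\big)\big|_{\lambda=-x(S)}. \tag{8}$$

The last factor involves only $x_S$ and has degree one. Its denominator is, up to sign, a product of subset sums. This proves the claim. Also $\alpha_w=0$, since $\psi_w$ vanishes on $w$.

Now $R_u=N_u/\big((1-m_u)\lambda+\Sigma\big)$. Dividing (6) by $P(w)$ shows that $\sum_um_uR_u$ does not depend on $\lambda$.

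For $u\ne w$, the denominator of $R_u$ vanishes at $\lambda_u=-\Sigma/(1-m_u)$. These roots are distinct. They also differ from every $-x(S)$, because $\lambda_u<-\Sigma$ for positive weights. A pole at $\lambda_u$ could not cancel, so $N_u(\lambda_u)=0$. With

$$h_{u,S}=x(C)+x(S)\,m_u=\Sigma-x(S)(1-m_u),$$

this reads

$$\sum_S\frac{\beta_{u,S}}{h_{u,S}}=\frac{\gamma_u}{1-m_u}-\frac{\alpha_u\Sigma}{(1-m_u)^2}\qquad(u\ne w). \tag{9}$$

The residue of $\sum_um_uR_u$ at $\lambda=-x(S)$ must vanish as well:

$$\sum_u\frac{m_u\,\beta_{u,S}}{h_{u,S}}=0. \tag{10}$$

It suffices to prove that all $\beta_{u,S}$ vanish. Indeed, we then have $R_w=\gamma_w/\Sigma$. For $u\ne w$, the numerator $N_u$ is then affine in $\lambda$ and vanishes at $\lambda_u$, so $R_u$ is constant in $\lambda$.

In Steps 2 and 3, fix $u\ne w$ and $S$ with $\beta_{u,S}\ne0$, and write $h=h_{u,S}$. For positive weights,

$$x(C)<h<\Sigma. \tag{11}$$

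**Step 2: $h$ is a product of integer powers of subset sums.** Let $\pi$ be an irreducible real factor of the numerator of $h$ which is not proportional to a subset sum. By (11), $\pi$ has no zero with positive weights. A difference $x(S)-x(S')$ with $S'\ne S$ either has such a zero or is a subset sum up to sign. So $\pi$ divides no such difference.

Modulo $\pi$ we therefore have

$$1-m_u\equiv\frac{\Sigma}{x(S)}\not\equiv0,\qquad h_{u,S'}\equiv\big(x(S)-x(S')\big)(1-m_u)\not\equiv0\quad(S'\ne S).$$

By (9), $\beta_{u,S}/h$ has no pole along $\pi$. Thus $\pi$ divides the numerator of $\beta_{u,S}$. Factors of homogeneous polynomials are homogeneous, so $\pi$ is homogeneous in $x_S$.

It follows that $h=\theta\prod_Gx(G)^{k_G}$, where each $G$ meets both $C$ and $S$, the $k_G$ are integers, and $\theta$ is homogeneous in $x_S$. Multiply $x_S$ by $\rho$ and let $\rho\to0$. Then $h\to x(C)$. So $\theta$ has degree zero in $x_S$ and equals $x(C)\prod_Gx(G\cap C)^{-k_G}$, which proves the assertion.

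**Step 3: $h=x(C\cup T)$ for some $T$ with $\emptyset\ne T\subsetneq S$.** Write $h=\prod_Gx(G)^{k_G}$, now over all nonempty $G\subseteq\Omega'$.

Let $G\not\supseteq C$, and multiply $x_G$ by $\rho\to0$. By (11), $h$ stays between two positive constants, so $\sum_{G'\subseteq G}k_{G'}=0$. By induction on $|G|$, we get $k_G=0$ whenever $G\not\supseteq C$. Since $h$ has total degree one,

$$h=x(C)\prod_{\emptyset\ne T\subseteq S}\Big(1+\frac{x(T)}{x(C)}\Big)^{k_{C\cup T}}.$$

Suppose $|S|\ge2$, and restrict $h$ to the hyperplane $x(S)=0$. Only the orderings of $\Omega'$ with final segment $S$ contribute to $x(S)m_u$ there. As in (8), their contributions are homogeneous of degree one in $x_S$. So, after multiplying $x_S$ by $\rho$, the restriction of $h$ is a polynomial of degree at most one in $\rho$.

At a generic point of the hyperplane, the numbers $x(T)$ with $\emptyset\ne T\subsetneq S$ are nonzero and distinct. Hence at most one of the corresponding exponents is nonzero, and that exponent is $1$. Thus, also when $|S|=1$,

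$$h=x(C\cup T)\,\big(\Sigma/x(C)\big)^k$$

for an integer $k$ and a possibly empty $T\subsetneq S$.

If $T=\emptyset$, then (11) gives $0<k<1$, which is impossible. So $T\ne\emptyset$. Letting $x_C\to0$ in (11) gives $k\le0$, and letting $x_{S\setminus T}\to\infty$ gives $k\ge0$. Hence $h=x(C\cup T)$, that is, $m_u=x(T)/x(S)$.

**Step 4: the remaining poles cannot cancel.** Fix $S$. By Step 3, every nonzero term of (10) has the form

$$\frac{x(T)\,\beta_{u,S}}{x(S)\,x(C\cup T)},\qquad\emptyset\ne T\subseteq S,$$

where $T=S$ corresponds to $u=w$. Different $u$ have different $T$.

The form $x(C\cup T)$ is not homogeneous in $x_S$. So it divides neither the numerator nor the denominator of any nonzero $\beta_{u',S}$. Each nonzero term therefore has a pole which no other term has. Since the sum is zero, all $\beta_{u,S}$ vanish. ∎

### A.2. Proof of Lemma 4

The weights are algebraically independent, so we may treat them as indeterminates. Let $\mathcal O\subseteq\mathbb R$ be the localization of $\mathbb Z[x_v:v\in\Omega]$ at the prime ideal $(2,x_w)$. Its residue field is $\mathbb F_2(x_v:v\ne w)$.

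Every $x(G)$ with $G\not\subseteq\{w\}$ is a unit. So $\mathcal O$ contains all $m(\tau)$ and all $[X](w)$, and $p_w$ lies in its maximal ideal. Thus $\mathcal O$ is $w$-admissible. It remains to show that it contains $\mathbb P(Z)/\mathbb P(X)$.

If some ordering in $X$ ends with $w$, the image of $\mathbb P(X)$ in the residue field is a nonempty sum

$$\sum m(\tau) \tag{12}$$

over distinct orderings $\tau$ of $\Omega\setminus\{w\}$. Otherwise both $\mathbb P(Z)/x_w$ and $\mathbb P(X)/x_w$ belong to $\mathcal O$. The image of the latter is a nonempty sum

$$\sum\frac{m(\tau)}{x(G)} \tag{13}$$

over distinct pairs $(\tau,G)$. Here $\tau$ is obtained by deleting $w$ from an ordering in $X$, and $G$ is the nonempty final segment that followed $w$.

It suffices to show that such sums are nonzero in characteristic two, since the denominator of the ratio is then a unit of $\mathcal O$. We use induction on the length of $\tau$. For length one, the sums are $1$ and $1/x_v$. For greater length, setting $x_v=0$ sends $m(\tau)$ to $m(\tau')$ if $\tau=\tau'v$, and to $0$ if $\tau$ does not end with $v$.

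In (12), choose $v$ which is last in some $\tau$. Setting $x_v=0$ leaves a nonempty sum of type (12) with shorter orderings.

In (13), suppose first that some $G$ is a singleton $\{v\}$. Multiplying by $x_v$ and setting $x_v=0$ leaves a nonempty sum of type (12). If no $G$ is a singleton, choose $v$ which is last in some $\tau$. Setting $x_v=0$ leaves a nonempty sum of type (13) with shorter orderings. This completes the induction. ∎
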